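# A Near-Linear Time ε-Approximation Algorithm for Geometric Matching with Low-Rank Compatibility Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ be a set of $n$ points in $\mathbb R^d$, for a fixed $d$, in which only certain pairs may be matched. Suppose that these pairs are the nonzero entries of a rank-$r$ matrix, given in factored form. We present a Monte Carlo algorithm that, in $O(n\,\mathrm{poly}(r,\log n,1/\varepsilon))$ time and with high probability, finds a perfect matching whose length is within a factor $1+\varepsilon$ of the minimum, or reports that no perfect matching exists. The case $r=2$ includes bipartite matching, non-bipartite matching, and matching points of different colors, with any number of colors. To our knowledge, no near-linear approximation scheme was known even for three colors. The algorithm cancels alternating cycles in a randomly shifted quad-tree. It handles blossoms by storing at each cell a small matrix of polynomials whose degree is nearly proportional to the side length of the cell.

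## 1 Introduction

Let $P$ be a set of $n$ points in $\mathbb R^d$, where $d$ is a constant and points may coincide. Let $\sim$ be a symmetric *compatibility* relation on $P$. A *perfect matching* is a partition of $P$ into compatible pairs, and its *cost* is the total length of the pairs in a fixed $L_p$-norm $\|\cdot\|$. It is *$\varepsilon$-approximate* if its cost is at most $1+\varepsilon$ times the minimum, OPT.

A *rank-$r$ representation* of $\sim$ assigns to each point $p$ two vectors $u_p,v_p\in\mathbb K^r$, over some field $\mathbb K$, such that
$$p\sim q\iff\langle u_p,v_q\rangle\ne0 .$$
Here are some examples.

- If points have colors $\chi_p\in\mathbb Z$ and partners must differ in color, the expression $\chi_p-\chi_q$ gives $r=2$.
- If there are $c$ types of points and an arbitrary table of compatible types, then $r=c$.
- If each point has at most $f$ forbidden partners, give the points distinct numbers $\chi_p$. The product of $\chi_q-\chi_x$ over the points $x$ forbidden to $p$ gives $r=f+1$.

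Imposing two constraints at once multiplies their ranks.

Near-linear approximation schemes are known when the compatibility graph is complete and when it is complete bipartite, but the reasons are different. In the complete graph, edges that leave a cell can be patched so that few remain. In the bipartite graph this fails, but there are no odd cycles, so flows and shortest paths can be used. We ask whether near-linear time is possible when neither reason applies.

Three colors already contain both problems. One color may be absent, which gives the bipartite problem. Replacing every point by three coincident points of different colors gives the non-bipartite problem.

**Previous work.** Arora [3] and Varadarajan and Agarwal [26] gave near-linear schemes for the complete graph. Sharathkumar and Agarwal [25] obtained $O(n\,\mathrm{poly}(\log n,1/\varepsilon))$ time for the complete bipartite graph. They charge a toll on augmenting paths, following Gabow and Tarjan [14], and they find these paths from tables of distances stored in a quad-tree. A deterministic algorithm appears in [1], and extensions to transportation and to penalties appear in [16, 23]. These three algorithms are also bipartite.

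Minimum-cost matchings of multicolored points have been studied because they are non-crossing [2], and Biniaz [6] computes them in $O(n^3)$ time. The scaling algorithms for general graphs with $m$ edges [12, 15] take $\tilde O(m\sqrt n)$ time. This is $\tilde O(n^{5/2})$ here, and would still be about $n^{3/2}$ after a reduction to a sparse graph. The almost-linear algorithms for minimum-cost flow [9] and for general matching [24] address the bipartite and the unweighted problem, respectively. Bandyapadhyay and Xue [4] gave a near-linear scheme for multicolored *edge cover*, where a point may be used many times.

**Our Results.** Given a rank-$r$ representation, we compute an $\varepsilon$-approximate matching with high probability in $n\,(r\varepsilon^{-1}\log n)^{O(d)}$ time (Theorem 2). We use the real RAM, with unit-cost arithmetic in $\mathbb K$. We have not optimized the exponents, and we do not improve the bounds for the two classical cases. The algorithm has three ingredients.

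- Each cell of a randomly shifted quad-tree keeps a few representative matching edges. Any alternating cycle can be cheaply split and rerouted through representatives (Sections 2, 3). The linear algebra here is that of representative families [18, 19] and fooling sets [10].
- We cancel negative cycles, as is also done in [1]. A new edge pays a toll proportional to the *side length* of its cell. We can therefore afford to spend time nearly proportional to the side length of each cell that a cycle visits (Section 4).
- The distance tables of [25] do not compose in a non-bipartite graph, because two shortest paths may traverse one matching edge in opposite directions. We replace them by Schur complements of a Tutte matrix over power series. Weights as exponents [21], elimination along separators [20], and the encoding of set functions by principal Pfaffians [11, 17] are known tools. The new point is that each series can be truncated at a degree governed by its own cell. We show that truncation amounts to adding certain fictitious edges, and that no optimal solution uses them (Section 5).

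## 2 Approximating the Norm

We begin with a crude solution. The following lemma is proved in the appendix.

**Lemma 1** *In $O(n\,\mathrm{poly}(r,\log n))$ time we can decide whether a perfect matching exists and, if so, find one of cost $O(n^2)\cdot\mathrm{OPT}$.*

Let $0<\varepsilon\le1$. Suppose that $P\subset\{0,\dots,\Delta-1\}^d$, where $\Delta\ge n$ is a power of two. Translate $P$ by a uniformly random vector of this grid, and build the quad-tree $Q$ of nonempty half-open cells on $[0,2\Delta)^d$. Its height is $h=\log_2(2\Delta)$, and its leaves have side length 1. Throughout, $O^*(\cdot)$ hides factors of $(rh/\varepsilon)^{O(d)}$.

Let $\sigma(C)$ be the side length of a cell $C$, and let $\sigma(p,q)$ be that of the smallest cell containing $p$ and $q$. In the spirit of [25], we set
$$w(p,q)=\beta\lceil\|p-q\|\rceil+\sigma(p,q),\qquad \beta=\lceil h/\varepsilon\rceil .$$
This function satisfies the triangle inequality. If $p,q\in C$, then $w(p,q)\le\gamma\sigma(C)$, where $\gamma=\beta d+1$. The cells of side $2^i$, $i<h$, separate $p$ and $q$ with probability at most $\|p-q\|_1/2^i$. Hence
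$$\mathbb E[\sigma(p,q)]\le1+h\|p-q\|_1.\tag{1}$$

The *grid problem* is the following. Given $Q$ and a perfect matching $M_0$, find a perfect matching that is $\varepsilon$-approximate under $w$.

**Lemma 2** *Suppose that the grid problem can be solved in $O^*(n+w(M_0))$ time with probability $3/4$. Then, for points in $\mathbb R^d$, an $\varepsilon$-approximate matching can be computed with high probability in $n(r\varepsilon^{-1}\log n)^{O(d)}$ time.*

*Proof:* We may assume that $\varepsilon$ is small. Start from Lemma 1, and let $M_0$ be the best matching found so far, of cost $W>0$. One *trial* proceeds as follows.

Scale so that $W=n/\varepsilon$. In each coordinate, shorten to $2W$ every longer gap between consecutive points. This preserves the cost of any matching that costs less than $2W$ before or after the change. Round the coordinates down to integers, which changes costs by $O(n)=O(\varepsilon W)$. Now $\Delta=O(n^2/\varepsilon)$.

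Let $M^*$ be optimal for the original points. By (1) and Markov's inequality, with probability $3/4$ the sum of $\sigma(p,q)$ over $M_0$ and $M^*$ is $O(hW)=O(\varepsilon\beta W)$. In that case
$$w(M_0)=O(\beta W)=O^*(n),\qquad w(M^*)\le\beta\,(\mathrm{OPT}+O(\varepsilon W)).$$
A solution of the grid problem then has original cost $\mathrm{OPT}+O(\varepsilon W)$. We discard a trial that runs too long or returns an invalid matching.

Each trial succeeds with probability at least $1/2$. After $j$ successes, $W\le(1+O(\varepsilon))\mathrm{OPT}+2^{-j}O(n^2)\mathrm{OPT}$. So $O(\log(n/\varepsilon))$ trials suffice, after rescaling $\varepsilon$. □

From now on $Q$ is fixed, and we solve the grid problem.

## 3 Representative Edges

**Walks.** Let $M$ be a partition of $P$ into pairs, called *edges*. For the moment they need not be compatible. Each edge $(p,q)$ has its endpoints in a fixed order, and $V(F)$ denotes the set of endpoints of a set $F$ of edges.

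A *dart* is an edge traversed forward or backward. There is a *link* $a\to b$ if the head of the dart $a$ is compatible with the tail of the dart $b$. A *walk* is a sequence of darts joined by links, and it is *closed* if it also has a link from its last dart to its first. Walks may repeat edges, and a dart of a walk always means one particular occurrence. A *cycle* is a closed walk with distinct edges. *Cancelling* a cycle replaces its edges in $M$ by the pairs that its links join.

Links $c\to b$ and $c'\to b'$ can be *swapped* if $c\to b'$ and $c'\to b$ are also links. A swap splits a closed walk in two, with $b$ and $b'$ in different parts. In an open walk, it detaches the portion between the two links as a closed walk.

**Lemma 3** *(i) Every walk from $a$ to $b$ has a subsequence that is a walk from $a$ to $b$ with at most $r$ links. (ii) Among any $r^2+1$ links, two can be swapped.*

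*Proof:* (i) Take a shortest such subsequence, and let its $i$th link join $x_i$ to $y_i$. The matrix $(\langle u_{x_i},v_{y_j}\rangle)$ is triangular with nonzero diagonal, and its rank is at most $r$.

(ii) Let the $i$th link join $x_i$ to $y_i$. The matrix with entries $\langle u_{x_i},v_{y_j}\rangle\langle u_{x_j},v_{y_i}\rangle$ has rank at most $r^2$ and a nonzero diagonal. So it has a nonzero entry off the diagonal. □

**Layers.** Associate the vector $v_p\otimes v_q$ with the edge $(p,q)$, and order all pairs lexicographically. We peel greedy bases from a set $F$ of edges, as in the sparse certificates of [22]. Put $F^1=F$. *Layer $j$* consists of the edges of $F^j$ that are not spanned by earlier edges of $F^j$, and $F^{j+1}$ is the rest of $F^j$. Thus layer $j$ has at most $r^2$ edges and spans $F^j$. Let $\mathrm{top}_j(F)$ be the union of the first $j$ layers.

**Lemma 4** *Let $F\subseteq G$. Then $\mathrm{top}_j(G)\cap F\subseteq\mathrm{top}_j(F)$. If $\mathrm{top}_j(G)\subseteq F$, then $\mathrm{top}_j(F)=\mathrm{top}_j(G)$.*

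*Proof:* If $F^i\subseteq G^i$, an edge spanned by earlier edges of $F^i$ is spanned by earlier edges of $G^i$. So $F^{i+1}\subseteq G^{i+1}$, and the first claim follows by induction. For the second, deleting edges outside the first layer does not change that layer. Remove the layer and repeat. □

Consequently, $\mathrm{top}_j$ of a union can be computed from $\mathrm{top}_j$ of its parts. As in sparsification [13], a balanced tree therefore maintains $\mathrm{top}_j(F)$ in $\mathrm{poly}(j,r,\log n)$ time per insertion or deletion. Set $K=2r^2+2$.

**Lemma 5** *Let $a$ be a dart of a closed walk with at least two darts. Let $B_1,\dots,B_K$ be disjoint sets of edges, each of which spans the edge of $a$ without containing it. Suppose that each edge of $B=\bigcup B_i$ occurs at most once in the walk. Then the following two steps can be carried out.*

1. *If necessary, swap two links that enter equally directed darts of $B$ and are not incident on $a$.*
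2. *Replace $a$ by an equally directed dart of $B$ whose edge does not occur in the closed walk containing $a$.*

*Proof:* Let $(p,q)$ be the edge of $a$, and let $x$ and $y$ be the points linked to $p$ and $q$. The functional $u_x\otimes u_y$ is nonzero on $v_p\otimes v_q$, and hence on some $(p_i,q_i)\in B_i$ for each $i$. Thus $x\sim p_i$ and $y\sim q_i$, so each of these $K$ edges can take the place of $a$. If one of them is absent from the walk, we use it.

Otherwise, disregard the successor of $a$. At least $2r^2+1$ of the edges remain, and $r^2+1$ of them are traversed in the same direction. By Lemma 3(ii), two of the links entering them can be swapped. The links of $a$ are untouched, and the part containing $a$ now misses one of the $K$ edges. □

**Bags.** From now on $M$ is a perfect matching, and $M_C$ is its set of edges with both endpoints in $C$. Put $\nu=\lceil24r/\varepsilon\rceil$, and let $\mu$ be the least power of two with $\mu\ge24\nu\gamma$. The *subcells* of $C$ are its descendants of side $\max(1,\sigma(C)/\mu)$. Two edges of $M_C$ are in the same *class* if their first endpoints share a subcell and their second endpoints share a subcell.

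If $C$ has depth $t$, with the root at depth 0, its *bag* is
$$R_C=\bigcup_{\text{classes }F}\mathrm{top}_{K(t+1)}(F).$$
The last $K$ of these layers are called *private*. We have $|R_C|=O^*(1)$. Each class of a child lies within a class of its parent, so Lemma 4 gives two facts.

- **(B1)** If $D\subseteq C$, then $R_C\cap M_D\subseteq R_D$.
- **(B2)** A private edge of $D$ belongs to the bag of no proper ancestor of $D$.

**Net cost.** From now on, every link $a\to b$ carries a *label*, which is a cell $D$ containing both darts. If the link joins $p$ to $q$, its *net cost* is the integer
$$\phi=\nu\,\big(2w(p,q)-w(a)-w(b)\big)+\sigma(D).$$
Note that $|\phi|\le\lambda\sigma(D)$, where $\lambda=2\nu\gamma+1$.

For a walk $Z$, let $\phi(Z)$ be the total net cost of its links, and let $\sigma(Z)$ be the total side length of their labels. If cancelling a cycle $Z$ changes $w(M)$ by $\delta(Z)$, then
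$$\phi(Z)=2\nu\,\delta(Z)+\sigma(Z).\tag{2}$$
Consecutive labels of a walk are nested, so its largest label contains all the others.

A link labelled $D$ is *admissible* if both its darts are in $R_D$. A cycle is admissible if all its links are. A cell $C$ is *heavy* if $w(M_C)\ge\sigma(C)/\nu$, and *light* otherwise. The *scope* of a light cell is empty. The scope of a heavy cell consists of the cell and the scopes of its children. A walk is *in the scope of $C$* if all its labels are.

The *level* of a dart in a walk is the largest label of its links. A dart of level $D$ is *firm* if its edge is in $R_D$, and *loose* otherwise. By (B1), a loose dart stays loose when its level grows. A walk is *proper* if no edge has two firm occurrences. Let $\Pi(Z)$ be the total side length of the levels of the loose darts of $Z$. A proper closed walk with $\Pi=0$ is an admissible cycle.

**Lemma 6** *Let $Z$ be a proper closed walk in the scope of $C$. There is a family of admissible cycles in the scope of $C$ with total net cost at most $\phi(Z)+\Pi(Z)$. If no loose dart of $Z$ has level $C$, then the links labelled $C$ in the family are those of $Z$, each used once.*

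*Proof:* We maintain a family of proper closed walks. Each step decreases the total of $\Pi$ and does not increase the total of $\phi+\Pi$.

Take a walk with a loose dart, and in it a loose dart $a$ whose level $D$ is largest. If $a$ is the only dart, the walk has net cost $\sigma(D)>0$ and we discard it.

Otherwise, since $a$ is not in $R_D$, each of the $K$ private layers of its class spans it. No occurrence of a private edge of $D$ has a level strictly containing $D$, because by (B2) it would be loose, contrary to the choice of $a$. All such occurrences are therefore firm by (B1), and each private edge occurs at most once. We apply Lemma 5 to these layers.

Its two steps consist of at most four *moves*. A move takes a link with label $D'\subseteq D$ and replaces the dart $b$ at one end by a private dart $b'$ of the same class and direction. If $D'$ contains $b'$, we keep the label. If not, $D'$ meets some subcell $\xi$ without containing it, so $D'\subsetneq\xi$. Then $b$, and hence $b'$, lies in $\xi$, and we make $\xi$ the label. It is in the scope of $C$, since it lies between $D'$ and $D$.

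If the subcells are leaves, a move changes neither the label nor the net cost. Otherwise they have side $s=\sigma(D)/\mu$. The length of the link changes by at most $\gamma s$, and $|w(b')-w(b)|\le2\gamma s$. So $\phi$ grows by at most $(4\nu\gamma+1)s$. The level of the dart at the fixed end either is unchanged or grows to $\xi$, so $\Pi$ grows by at most $s$. Four moves thus add at most $(16\nu\gamma+8)s\le\sigma(D)$ to $\phi+\Pi$, and less than $\sigma(D)$ to $\Pi$. Removing $a$ subtracts $\sigma(D)$ from $\Pi$.

Private darts remain firm, and no loose dart becomes firm. The one new dart was absent from its walk, so the walks remain proper. The process ends when $\Pi=0$. Finally, a step at $D$ changes only links with labels inside $D$, and keeps their labels inside $D$. This gives the last claim. □

## 4 Algorithm

A cell $C$ is *stable* if every admissible cycle in its scope has $\phi\ge0$. It is *current* if it is stable and the information stored at it is up to date. Stability and this information depend only on $M_C$. The algorithm maintains the following.

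**STABILITY INVARIANT** Whenever a cell is tested, all its proper descendants are current.

Under this invariant, the data structure of Section 5 supports three operations.

- TEST$(C)$ decides whether $C$ is stable and, if so, makes it current. It takes $O^*(\sigma(C))$ time if $C$ is heavy, and $O^*(1)$ time if $C$ is light.
- FINDCYCLE$(C)$, for an unstable $C$, returns a negative admissible cycle $Z$ whose largest label is $C$. It takes $O^*(\sigma(Z))$ time.
- CANCEL$(Z)$ cancels $Z$ in $O^*(\sigma(Z))$ time.

The procedure REFRESH$(C)$ repeats the following until TEST$(C)$ reports that $C$ is stable. It finds a cycle $Z$ with FINDCYCLE$(C)$ and cancels it. It then calls REFRESH, in bottom-up order, on every proper descendant of $C$ that contains a point of $Z$.

The algorithm sets $M=M_0$ and calls REFRESH on all cells of $Q$ in bottom-up order.

**Cost of the matching.** All cells are stable at termination, so the following lemma applies.

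**Lemma 7** *If all cells are stable, then $w(M)\le(1+\varepsilon)w(M^*)$ for every perfect matching $M^*$.*

*Proof:* Let $Z$ be a cycle of $M\triangle M^*$. Label each link with the smallest cell containing its darts, and let $C$ be the largest label. We claim that
$$\delta(Z)\ge-4r\,\sigma(Z)/\nu.\tag{3}$$
If $C$ is light, then $\delta(Z)\ge-w(M_C)>-\sigma(C)/\nu$, and (3) holds.

Suppose that $C$ is heavy, and consider a maximal run of consecutive links whose labels are outside the scope of $C$. These labels lie in a single light cell $D$ whose parent is in the scope. The link following the run has a label strictly containing $D$, and we charge the run to that link.

Shorten the run to at most $r$ links by Lemma 3(i), and label these with the parent of $D$. By the triangle inequality, $\delta$ grows by at most twice the length of the skipped darts. This is at most $2w(M_D)<2\sigma(D)/\nu$.

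Doing this for every run gives a cycle $Z'$ in the scope of $C$ with
$$\sigma(Z')\le(r+1)\sigma(Z),\qquad 2\nu\delta(Z')\le2\nu\delta(Z)+2\sigma(Z).$$
Also $\Pi(Z')\le2\sigma(Z')$. By Lemma 6, stability and (2),
$$0\le\phi(Z')+\Pi(Z')\le2\nu\delta(Z)+(3r+5)\sigma(Z),$$
which proves (3).

The label of a link $a\to b$ joining $p$ to $q$ has side at most $w(a)+w(p,q)+w(b)$. Summing (3) over all cycles therefore gives
$$w(M)\le w(M^*)+\tfrac{\varepsilon}{6}\big(w(M^*)+2w(M)\big),$$
and the lemma follows. □

**Running time.** The tolls of a cycle pay for all the cells that it visits.

**Lemma 8** *Let $Z$ be a cycle with largest label $C$. The cells $D\subseteq C$ that contain a point of $Z$ have total side length at most $8\sigma(Z)$.*

*Proof:* For each such $D$, some link has a label containing $D$ and has one of the four endpoints of its darts in $D$. Otherwise, every link with such an endpoint in $D$ would have its label, and so both its darts, strictly inside $D$. Going around the cycle, all labels would then be strictly inside $D\subseteq C$, which is false.

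Charge $D$ to such a link. A link labelled $D'$ is charged by cells on four downward paths from $D'$. Their sides sum to at most $8\sigma(D')$. □

**Lemma 9** *The algorithm runs in $O^*(n+w(M_0))$ time.*

*Proof:* By (2), cancelling a negative cycle $Z$ lowers $w(M)$ by more than $\sigma(Z)/2\nu$. So the cancelled cycles satisfy $\sum\sigma(Z)\le2\nu\,w(M_0)$. Every test other than the first at a cell is caused by a cancelled cycle. By Lemma 8, the tests caused by $Z$ take $O^*(\sigma(Z))$ time.

It remains to count the first test at each of the $O(nh)$ cells. Before the first test at $C$, cancellations occur only inside $C$ or in cells disjoint from it, and they do not increase $w(M_C)$. So $C$ is heavy at that time only if it was heavy for $M_0$. The cells that are heavy for $M_0$ have total side length at most $(h+1)\nu\,w(M_0)$. □

**Proof of invariant.** We show by induction on height that REFRESH$(C)$ changes only edges inside $C$, and that it leaves $C$ and its descendants current. Cancelling $Z$ changes $M_D$ only if $D$ contains a point of $Z$. Among the proper descendants of $C$, exactly these cells are refreshed. Refreshing one of them can affect, besides its own subtree, only its ancestors, which come later in the order. Hence all proper descendants are current before each test.

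## 5 Data Structure

Each cell $C$ stores $w(M_C)$ and $R_C$. For each class, it also keeps the edges that lie in no child of $C$ in the balanced tree described after Lemma 4. CANCEL updates these trees. TEST recomputes $w(M_C)$ and $R_C$ from the trees and the children in $O^*(1)$ time. The rest of this section shows how to detect and find negative cycles.

**Bypasses.** We define multigraphs on $V(M_C)$ by induction on height. For a heavy cell $C$, the graph $G_C^-$ consists of

- the edges of $M_C\setminus R_C$, each of cost 0;
- the admissible links in the scope of $C$, each of cost $\phi$;
- the bypasses, defined next, whose labels are in the scope of $C$ and differ from $C$.

For $U\subseteq V(R_C)$, let $f_C^-(U)$ be the minimum cost of a matching in $G_C^-$ that covers exactly $U\cup V(M_C\setminus R_C)$, or $\infty$ if there is none.

For each pair $p,q\in V(R_C)$ with $f_C^-(\{p,q\})<\infty$, we create a *bypass* $pq$. It has label $C$ and cost $\Lambda\sigma(C)$, where $\Lambda=r(\lambda+1)$. Adding these bypasses to $G_C^-$ gives $G_C$, and $f_C$ is defined from $G_C$ in the same way.

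For a light cell, $G_C$ contains only $M_C\setminus R_C$. Thus $f_C(\emptyset)=0$, and $f_C$ is infinite on all other sets.

Bypasses may be used in walks in place of links, although they need not join compatible points. The next lemma shows that they never help.

**Lemma 10** *(i) A bypass $a\to b$ labelled $D$ can be replaced by a walk from $a$ to $b$ with at most $r$ links, all labelled $D$, whose interior darts are in $M_D\setminus R_D$. The replacement strictly decreases $\phi+\Pi$ and preserves properness.*

*(ii) Let $Z$ be a cycle in the scope of $C$ that consists of admissible links and at least one bypass. Then some family of admissible cycles in the scope of $C$ has total cost less than $\phi(Z)$. If no bypass of $Z$ is labelled $C$, the links labelled $C$ in the family are those of $Z$, each used once.*

*Proof:* (i) Let the bypass join $p$ to $q$. The symmetric difference of $M_D\setminus R_D$ with a matching that attains $f_D^-(\{p,q\})$ contains an alternating path from $p$ to $q$. By induction, replace the bypasses on this path. By (B1), all interior darts of the resulting walk are in $M_D\setminus R_D$. Shorten it by Lemma 3(i), and label its links $D$.

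The interior darts are loose, and the levels of $a$ and $b$ are unchanged. The walk contributes at most $r\lambda\sigma(D)+(r-1)\sigma(D)<\Lambda\sigma(D)$ to $\phi+\Pi$.

(ii) Apply (i) to every bypass, and then apply Lemma 6. □

In particular, if $C$ is heavy and stable, then $f_C(\emptyset)=f_C^-(\emptyset)=0$. We also need a lower bound on the cost of a path, which is proved in the appendix.

**Lemma 11** *If $C$ is heavy and stable, then $f_C^-(\{p,q\})\ge-O(r^2\lambda\log(rn))\,\sigma(C)$ for all distinct $p,q\in V(R_C)$.*

**Information at each cell.** Let $\mathbb F$ be a finite field of characteristic 2, whose size is chosen below. Let $\operatorname{ord}$ denote the least exponent of $z$ in a Laurent series, with $\operatorname{ord}0=\infty$. For a polynomial with Laurent series as coefficients, it denotes the least order of a coefficient.

A current cell $C$ stores an alternating matrix $\Psi_C$ (symmetric with zero diagonal), indexed by $V(R_C)$. Its entries are Laurent polynomials in $z$ over $\mathbb F$, with exponents of absolute value $O^*(\sigma(C))$. It satisfies
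$$\operatorname{ord}\operatorname{Pf}\Psi_C[U]=f_C(U)\quad\text{for all }U\subseteq V(R_C).\tag{4}$$
Here $\Psi_C[U]$ is a principal submatrix. The empty Pfaffian is 1, and Pfaffians of odd size are 0. For a light cell, $\Psi_C=0$.

For an edge $g=pq$, let $E_g$ be the matrix with ones in positions $pq$ and $qp$ and zeros elsewhere. Let $A$ be alternating, and let $L$ be a set of edges with costs $c(g)$ and indeterminates $\alpha_g$. Expanding the Pfaffian gives
$$\operatorname{Pf}\Big(A+\sum_{g\in L}\alpha_gz^{c(g)}E_g\Big)[U]=\sum_{N}\Big(\prod_{g\in N}\alpha_g\Big)z^{c(N)}\operatorname{Pf}A[U\setminus V(N)],\tag{5}$$
where $N\subseteq L$ ranges over the matchings inside $U$. Distinct matchings have distinct monomials, so the order of the sum is the least order of a term.

The coefficient of the least power of $z$ in (5) has degree at most $|U|$ in the $\alpha_g$. By the Schwartz–Zippel lemma, substituting random elements of $\mathbb F$ preserves the order, except with probability at most $|U|/|\mathbb F|$.

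**TEST procedure.** Let $C$ be heavy. Let $J$ be the set of endpoints of the edges in the bags of $C$ and its children, and put $I=J\setminus V(R_C)$. Let $A$ be the direct sum of the children's matrices, padded with zeros to the index set $J$.

The set $L_C$ of *local* edges consists of the edges of $M$ inside $J$, at cost 0, and the admissible links labelled $C$. We draw a fresh random $\alpha_g$ for each local edge. For $L\subseteq L_C$, put
$$T(L)=A+\sum_{g\in L}\alpha_gz^{c(g)}E_g .$$
By (4) and (5), except with small probability, all $L\subseteq L_C$ and $U\subseteq J$ satisfy
$$\operatorname{ord}\operatorname{Pf}T(L)[U]=\min_N\Big(c(N)+\sum_{D\text{ child of }C}f_D\big((U\setminus V(N))\cap D\big)\Big).\tag{6}$$
The minimum is over the matchings $N\subseteq L$ inside $U$ that cover every point of $U$ lying in no child's bag. We store these matrices at $C$, in the form of $A$ and the $\alpha_g$.

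Let $H=G_C^-\cup R_C$, where the edges of $R_C$ cost 0. By (B1), $H$ is the union of the children's graphs, the local edges, and isolated edges of $M$. Therefore $\operatorname{ord}\operatorname{Pf}T(L_C)$ is the minimum cost of a perfect matching of $H$. This is negative exactly when $H$ has a negative alternating cycle. By Lemma 10(ii), that happens exactly when $C$ is unstable.

Suppose that $C$ is stable, and put $T=T(L_C\setminus R_C)$. By (6),
$$\operatorname{ord}\operatorname{Pf}T[U\cup I]=f_C^-(U)\quad\text{for all }U\subseteq V(R_C).$$
In particular, $\operatorname{Pf}T[I]$ has order 0. The Schur complement $S$ of $T[I]$ in $T$ is alternating, and $\operatorname{Pf}S[U]=\operatorname{Pf}T[U\cup I]/\operatorname{Pf}T[I]$. Hence
$$\operatorname{ord}\operatorname{Pf}S[U]=f_C^-(U),$$
and the nonzero entries of $S$ correspond exactly to the bypasses labelled $C$.

The entries of $S$ are infinite series. Put $\ell=\Lambda\sigma(C)$, and let $S_{<\ell}$ retain only their terms of exponent less than $\ell$. With fresh random elements $\zeta_g\in\mathbb F$, we store
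$$\Psi_C=S_{<\ell}+z^{\ell}\sum_{g\text{ a bypass labelled }C}\zeta_gE_g .$$

**Lemma 12** *With the $\zeta_g$ regarded as indeterminates, $\Psi_C$ satisfies (4). Its exponents have absolute value $O^*(\sigma(C))$.*

*Proof:* Write $S=S_{<\ell}+z^\ell\sum_g\tau_gE_g$, where $\tau_g\in\mathbb F[[z]]$ and $g$ ranges over the bypasses labelled $C$. The substitution $\zeta_g\mapsto\zeta_g+\tau_g$ is an automorphism of $\mathbb F[[z]][\zeta]$ that fixes $z$. It therefore preserves orders.

This substitution turns $\Psi_C$ into $S+z^\ell\sum_g\zeta_gE_g$. By (5), the Pfaffian of the latter on $U$ has order
$$\min_N\big(\ell|N|+f_C^-(U\setminus V(N))\big),$$
taken over the matchings $N$ inside $U$ that consist of bypasses labelled $C$. This minimum is $f_C(U)$.

The exponents are at most $\ell$, and Lemma 11 bounds them from below. □

All matrices above have dimension $O^*(1)$. The entries of $T(L)$ have exponents of absolute value $O^*(\sigma(C))$. We compute their determinants without division [5], using fast polynomial multiplication [8], and obtain orders of Pfaffians from $\det=\operatorname{Pf}^2$. Each entry of $S$ is a ratio of two such determinants. We test it for zero exactly, and expand it by power series division. Thus TEST uses $O^*(\sigma(C))$ operations in $\mathbb F$.

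Let $m=O^*(1)$ be an upper bound on $|J|$. Each test draws fresh random values, so we may condition on everything that precedes it. A union bound over all $L$ and $U$ shows that (6) or (4) fails with probability at most $2^{O(m^2)}/|\mathbb F|$. By Lemma 9, at most $O^*(n+w(M_0))$ tests precede the first failure. Hence $\log|\mathbb F|=O^*(1)$ suffices to make the total failure probability at most $1/4$. Each field operation then takes $O^*(1)$ time.

**FINDCYCLE procedure.** Let $C$ be unstable. For a set $F$ of admissible links labelled $C$, let $H_F$ be obtained from $H$ by deleting the other links labelled $C$. Using (6), we delete links greedily to obtain an inclusion-minimal $F$ for which $H_F$ has a negative perfect matching.

By minimality, every negative alternating cycle of $H_F$ contains all of $F$. Moreover, $F\neq\emptyset$. Indeed, a cycle with no label $C$ lies in the scope of a child, and it is nonnegative by the stability of that child and Lemma 10(ii).

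**Lemma 13** *A minimum-cost perfect matching $N$ of $H_F$ contains no bypass. The cycle of $N\triangle M_C$ through any link of $F$ is negative.*

*Proof:* Suppose that $N$ contains a bypass. Apply Lemma 10(ii) to each cycle of $N\triangle M_C$ that contains one. We obtain a family of alternating cycles of $H_F$ whose total cost is less than that of $N$, and which use each link of $F$ at most once. At most one of them contains all of $F$, so at most one is negative. That cycle alone gives a perfect matching of $H_F$ cheaper than $N$, a contradiction.

Since $N$ has negative cost, one of its cycles is negative, and this cycle contains all of $F$. □

We reveal only the part of such a matching $N$ that we need. To *open* a cell, given $L$ and $U$, we delete edges from $L$ one at a time whenever this does not increase the order in (6). The surviving edges form a minimizer of (6), and they determine the set $U_D$ of points left to each child $D$. Opening a cell $D$ takes $O^*(\sigma(D))$ time.

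We open $C$ with $U=J$ and the local edges of $H_F$. A heavy child $D$ is opened with $U_D$ together with its own set $I$, and with the edges $L_D\setminus R_D$. This attains $f_D^-(U_D)$. That value equals $f_D(U_D)$, since otherwise the choices made so far would extend to an optimal matching with a bypass. The same holds further down. So any sequence of openings is consistent with some optimal $N$.

Starting from a link of $F$, we trace its cycle $Z$. To find the link at a point $p$, we descend from $C$ toward $p$, opening the cells not yet opened, until a chosen local edge covers $p$. Every opened cell contains a point of $Z$. By Lemma 8, the total time is $O^*(\sigma(Z))$. By Lemma 13, $Z$ is negative and admissible.

This completes the data structure. Lemmas 7 and 9 now give the following.

**Theorem 1** *Given a rank-$r$ representation, the grid problem can be solved in $O^*(n+w(M_0))$ time with probability at least $3/4$.*

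Combining this with Lemmas 1 and 2, we obtain our main result.

**Theorem 2** *Let $d$ be fixed, let $P$ be a set of $n$ points in $\mathbb R^d$ under an $L_p$-norm, and let $0<\varepsilon\le1$. Suppose that a symmetric compatibility relation on $P$ is given by a rank-$r$ representation. In $n\,(r\varepsilon^{-1}\log n)^{O(d)}$ time, we can decide whether a perfect matching exists and, if so, compute one that is $\varepsilon$-approximate with high probability.*

In particular, the time is $O(n\,\mathrm{poly}(\log n,1/\varepsilon))$ when partners must have different colors, for any number of colors. This remains true if, in addition, each point has a polylogarithmic number of forbidden partners.

## A Appendix

**Proof of Lemma 1.** The proof uses only Lemmas 3–5, which do not involve the quad-tree. We first decide whether a given set of points has a perfect matching. If its size is even, pair the points arbitrarily, and call an edge *bad* if its endpoints are incompatible and *good* otherwise. Maintain the set $R$ consisting of $\mathrm{top}_K$ of the bad edges and $\mathrm{top}_K$ of the good edges.

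Suppose that a perfect matching exists and that some edge is bad. The symmetric difference of the two pairings contains a cycle through a bad edge. Among all cycles through a bad edge, choose one with the fewest darts outside $R$. It has at least two darts.

If it has a dart $a$ outside $R$, apply Lemma 5 to $a$ and the first $K$ layers of its kind, good or bad. We obtain one or two cycles with fewer darts outside $R$ in total. One of them contains a bad edge, since $a$ is replaced by an edge of the same kind. This is a contradiction, so the cycle lies in $R$. Cancelling it reduces the number of bad edges.

Accordingly, we compute a minimum-cost pairing of $V(R)$ in which compatible pairs cost 0, the bad edges of $R$ cost 1, and all other pairs are excluded. This takes $\mathrm{poly}(r)$ time. If it does not reduce the number of bad edges, no perfect matching exists. Otherwise we update the pairing and $R$, and repeat. There are at most $n/2$ rounds, each taking $\mathrm{poly}(r,\log n)$ time.

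Now suppose that $P$ has a perfect matching. Build a Euclidean 2-spanner with $O(n)$ edges in $O(n\log n)$ time [7], joining coincident points by edges of length zero. For $t\ge0$, consider the components formed by the spanner edges of length at most $t$. By binary search over 0 and the edge lengths, find the least $t$ for which every component has a perfect matching.

The union of these matchings has cost $O(n^2t)$. If $t>0$, an optimal matching has a pair that is not connected by spanner edges shorter than $t$. The spanner distance of this pair is at least $t$, so $\mathrm{OPT}=\Omega(t)$. □

**Proof of Lemma 11.** Assume that $f_C^-(\{p,q\})$ is finite. A matching that attains it differs from $M_C\setminus R_C$ by an alternating path from $p$ to $q$ and some cycles. The cycles are nonnegative, by stability and Lemma 10(ii). So it suffices to bound the cost of the path. If $p$ and $q$ form an edge of $M$, the path closes into a cycle and is also nonnegative.

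Otherwise, regard the path as an open walk from the dart with head $p$ to the dart with tail $q$. Its edges are distinct and its darts are firm. Replace its bypasses using Lemma 10(i). This gives a proper open walk $Y$ with at most $rn$ links, for which $\phi(Y)+\Pi(Y)$ is at most the cost of the path.

While $Y$ has $k>r^2$ links, choose $r^2+1$ of them at equal spacing $\lfloor(k-1)/r^2\rfloor\ge k/2r^2$. Swap two of these by Lemma 3(ii), and label the two new links $C$. This detaches a closed walk and removes at least $k/2r^2$ links from $Y$. Levels only grow, so all walks remain proper. The total of $\phi$ grows by at most $4\lambda\sigma(C)$, and the total of $\Pi$ by at most $4\sigma(C)$.

After $O(r^2\log(rn))$ rounds, $Y$ has at most $r^2$ links, and so $\phi(Y)+\Pi(Y)\ge-r^2\lambda\sigma(C)$. Each detached closed walk has $\phi+\Pi\ge0$, by Lemma 6 and stability. The original path therefore costs at least $-O(r^2\lambda\log(rn))\,\sigma(C)$. □
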